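# One Permutation Sketches of Linear Size Simulate One-Pass Algorithms on a Fixed Number of Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

One Permutation Hashing (OPH) and bottom-$k$ sketches summarize a growing set in one pass with one hash function. We show that no one-pass summary is essentially stronger. Fix the number of sets, and consider any problem that depends only on the sizes of the regions of their Venn diagram, where the sets occupy at most half of the universe. Suppose a randomized one-pass algorithm solves it with $s$ bits of memory when each insertion may arrive up to three times. We prove that bottom-$k$ sketches with a fully random hash function and $k=O(s)$ also solve it, with an arbitrarily small constant loss in success probability. So does OPH with $k=O(s)$ bins, if every non-empty set has at least $k$ elements. The linear bound is optimal. We also give a formula for the memory needed by every such decision problem, tight up to the cost of storing one key.

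## 1 INTRODUCTION

Minwise hashing [Broder, 1997] estimates the Jaccard similarity $|A\cap B|/|A\cup B|$ from short sketches of $A$ and $B$. Bottom-$k$ sketches and OPH [Li et al., 2012] do this with a single hash function. Densification [Shrivastava and Li, 2014, Shrivastava, 2017, Mai et al., 2019] then fills the empty bins of an OPH sketch by copying values that the sketch already holds.

[Mai et al., 2019] argue for keeping only the OPH sketch while the data arrives, and densifying it when a task requires. They use the undensified sketch as the baseline for accuracy. This raises a question about the baseline itself. Could some other one-pass summary of the same size, perhaps designed for one particular task, do much better?

For a fixed number of sets, it cannot. Call a problem on sets $A_1,\dots,A_p\subseteq U$ *symmetric* if its acceptable answers depend only on the sizes of the Venn regions. Estimating Jaccard similarity, containment, or the size of a Boolean expression of the sets are examples. Our main result is:

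**Theorem 1.1.** *For every $p$ there is a constant $C_p$ with the following property. Consider a symmetric problem on $p$ sets whose union has at most $n\le |U|/2$ keys. Suppose a one-pass algorithm with $s\ge1$ bits solves it with probability at least $1-\delta$ on every stream in which each insertion occurs at most three times. Let $0<\varepsilon<1$ and $k\ge C_p\,s/\varepsilon^5$.*

*Then the problem can be solved with probability at least $1-\delta-\varepsilon$ from the bottom-$k$ sketches of the sets under one fully random hash function. The same holds for OPH with $k$ bins, on inputs whose non-empty sets have at least $k$ keys.*

The algorithm may depend on the order of the stream, and its states need not be mergeable. The sketches that replace it are mergeable, and they are the same for all problems.

### 1.1 OUR CONTRIBUTIONS

We make two contributions. First, we identify a distance between Venn diagrams that determines the memory needed for every symmetric decision problem, up to a factor $O(\log|U|)$ (Theorem 2.4). Second, we give the decoder behind Theorem 1.1. It expands the sketches into a synthetic stream and runs the given algorithm on that stream.

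Earlier optimality results concern particular tasks, such as counting distinct elements [Indyk and Woodruff, 2003] and estimating intersection sizes [Pagh et al., 2014]. General results are known in other models:

- [Li et al., 2014] reduce algorithms that support deletions on very long streams to linear sketches.
- [Feldman et al., 2010] make deterministic streaming algorithms for order-independent functions mergeable, with quadratically more space.
- [Cohen et al., 2026] show that, once a random base set is adjoined, a union-composable sketch is determined by the membership of a small pool of keys.
- For permutation-invariant functions of two sets held by two parties, [Ghazi et al., 2016] determine randomized communication up to roughly a fourth power. [Guan et al., 2024] improve this to a square, up to logarithmic factors.

The last two papers are the closest in spirit. Their model is interactive and has no repeated insertions, so their results and ours are incomparable. Our simulation assumes neither deletions nor composability, and the number of sketch entries is linear in $s$ with no logarithmic factor.

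### 1.2 PRELIMINARIES AND NOTATIONS

The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. We write $[i,j]=\{i,\dots,j\}$ and $[p]=[1,p]$.

#### 1.2.1 One Permutation Sketches

Let $h:U\to[0,1)$ have independent uniform values. The bottom-$k$ sketch of $A$ holds the $k$ smallest values of $h(A)$, or all of them if $|A|<k$. For OPH, the integer part of $kh(x)$ is the *bin* of $x$ and the fractional part is its *offset*. The sketch holds the smallest value of $h(A)$ in each bin.

In both cases, the sketches of several sets determine the sketch of their union. A key in the sketch of the union belongs to one of these sets exactly when it appears in that set's sketch.

#### 1.2.2 Streams and Profiles

A stream is a sequence of pairs $(x,i)$, each inserting the key $x$ into $A_i$. An *$s$-bit algorithm* is a distribution over automata with $2^s$ states. Transitions may be randomized, and the answer is a function of the final state. Thus hash functions and other read-only random bits are free.

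The *type* of a key $x$ is $\{i:x\in A_i\}$. The *profile* $v$ of the input lists the number of keys of each non-empty type. All input profiles have at most $n$ keys. For $\emptyset\ne\sigma\subseteq I\subseteq[p]$, let $v^I_\sigma$ be the number of keys whose type meets $I$ in exactly $\sigma$. Then $m_I(v)=\sum_\sigma v^I_\sigma$ is the size of $\bigcup_{i\in I}A_i$.

#### 1.2.3 Standard Inequalities

The Hellinger distance $H(P,Q)=\big(\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2\big)^{1/2}$ bounds total variation distance from above. Its square is jointly convex, and it does not increase when the same channel is applied to $P$ and $Q$. Norms of functions on $\mathbb Z_3^w$ use the uniform probability measure. We need four known facts.

- **(F1)** If a uniform bit selects a sample from $P$ or from $Q$, the mutual information between bit and sample is at least $H^2(P,Q)/2$ bits [Bar-Yossef et al., 2004].
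- **(F2)** If $f$ maps $\{0,1\}^r$ into a Hilbert space and $\bar\xi$ is the complement of a uniform $\xi$, then $\mathrm E\|f(\xi)-f(\bar\xi)\|^2\le\sum_i\mathrm E\|f(\xi)-f(\xi\oplus e_i)\|^2$ [Enflo, 1969].
- **(F3)** For $1\le q\le2$ and complex functions $a,b$, we have $\|a\|_q^2+(q-1)\|b\|_q^2\le\frac12(\|a+b\|_q^2+\|a-b\|_q^2)$ [Ball et al., 1994].
- **(F4)** If $g\ge0$ on $\mathbb Z_3^w$ has mean one, then
$$\tfrac12\|g-1\|_1^2\le\mathrm E\,g\ln g\le C\sum_i\mathrm E\big(\sqrt{g(x)}-\sqrt{g(x+e_i)}\big)^2 .$$
These are Pinsker's inequality and the logarithmic Sobolev inequality [Diaconis and Saloff-Coste, 1996].

### 1.3 THE NEW DECODER

From the sketches, the decoder finds a profile $u$ close to the true profile $v$. It then builds a stream from $u$ alone. We must show that the algorithm behaves almost identically on some legal stream for $v$.

The stream has a *head* and a *tail*. The head uses random repetitions, which make every individual entry nearly irrelevant to the algorithm's state. This hides changes to small Venn regions. To change large regions, we keep the distributions of the head and of the tail fixed, and alter only how they overlap. A contraction inequality for complex weights shows that the algorithm measures this overlap no better than a sample of $O(s)$ keys would.

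## 2 MEMORY CHARACTERIZATION

### 2.1 FORMALIZATION

**Definition 2.1 (Profile distance).** Let $d(v,v)=0$. For $u\ne v$, let
$$d(u,v)=\max_{I,\sigma\,:\,u^I_\sigma\ne v^I_\sigma}\ \frac{\max\big\{1,\ (\sqrt{u^I_\sigma}-\sqrt{v^I_\sigma})^2\big\}}{\max\{m_I(u),m_I(v)\}} .$$

Note that $d\le1$. The sketches locate the input in this distance.

**Lemma 2.2.** *Let $\kappa\ge1$ and $k\ge C\kappa/\varepsilon$. From the bottom-$k$ sketches one can compute a family of profiles, with pairwise distances at most $1/\kappa$, that contains the true profile $v$ with probability at least $1-\varepsilon/2$. The same holds for OPH if every non-empty set has at least $k$ keys.*

*Proof.* Fix $I$, let $m=m_I(v)$, and merge the sketches indexed by $I$. If $m<k$, the merged sketch gives all $v^I_\sigma$ exactly; for OPH this case means $m=0$. We then use these values as our estimates $\hat v^I_\sigma$. Now let $m\ge k$.

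For bottom-$k$, put $k'=N=\mu=k$ and let $o$ be the $k$th smallest hash value.

For OPH, put $k'=\lceil k/4\rceil$ and let $o$ be the $k'$th smallest offset in the merged sketch. If it does not exist, use arbitrary estimates. Scan the union by increasing offset, and let $N$ be the number of keys read until $k'$ bins have been seen. This coupon collector time has mean $\mu=\sum_{i<k'}k/(k-i)\le k/2$ and variance at most $k$, and it is independent of the sorted offsets.

In both cases, given $N\le m$, the value $o$ is the $N$th smallest of $m$ uniform variables. It has mean $N/(m+1)$ and variance at most $N/m^2$. By symmetry, the $k'$ selected keys form a uniform subset of the union. Let $Y$ of them have a type that meets $I$ in $\sigma$, and put $f=v^I_\sigma/m$. Since $\mathrm{Var}(Y/k')\le f/k'$, we have $\mathrm E(\sqrt{Y/k'}-\sqrt f)^2\le1/k'$.

Set $\hat v^I_\sigma=(\mu/o)\,Y/k'$. By Chebyshev's inequality and a union bound, with probability at least $1-\varepsilon/2$ all estimates satisfy
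$$\Big(\sqrt{\hat v^I_\sigma}-\sqrt{v^I_\sigma}\Big)^2\le \frac{Cm}{k\varepsilon}\le\frac m{4\kappa}.$$

The family consists of the profiles $u$ such that, for all $I$ and $\sigma$, we have $(\sqrt{\hat v^I_\sigma}-\sqrt{u^I_\sigma})^2\le m_I(u)/(4\kappa)$, and moreover $u^I_\sigma=\hat v^I_\sigma$ if $m_I(u)<\kappa$. It contains $v$ on the event above. If two members differ at $(I,\sigma)$, one of them has $m_I\ge\kappa$. The triangle inequality then gives the bound on their distance. ■

The converse is the core of the paper. It is proved in Section 3.

**Theorem 2.3.** *Let $|U|\ge2n$ and $\kappa\ge1$. For each profile $u$ there is a random stream $R_u$ with the following property. For each $v$ with $d(u,v)\le1/\kappa$, there is a random stream $R_{u,v}$ that always has profile $v$ and contains each pair at most three times. For every $s$-bit algorithm, the answers on $R_u$ and $R_{u,v}$ are within total variation distance $C(s/\kappa)^{1/4}$.*

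*Proof of Theorem 1.1.* Take $\kappa=Cs/\varepsilon^4$, so that the bound in Theorem 2.3 is at most $\varepsilon/2$. The decoder picks any $u$ from the family in Lemma 2.2 and runs the algorithm on $R_u$ with fresh randomness. With probability at least $1-\varepsilon/2$ the family contains $v$, so $d(u,v)\le1/\kappa$. For each such $u$, the answer on $R_{u,v}$ is acceptable for $v$ with probability at least $1-\delta$. The answer on $R_u$ is therefore acceptable with probability at least $1-\delta-\varepsilon/2$. ■

### 2.2 A NECESSARY AND SUFFICIENT CONDITION

A symmetric decision problem consists of two disjoint non-empty families of profiles, YES and NO. Define
$$\kappa^*=\max\{1/d(u,v):u\in\text{YES},\ v\in\text{NO}\}.$$

**Theorem 2.4.** *Let $|U|\ge 2n$. Let $s^*\ge1$ be the least memory of a one-pass algorithm that solves the problem with error at most $1/3$ when each pair may occur up to three times. Then*
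$$c\,\kappa^*\le s^*\le C\,\kappa^*\log|U|.$$

*Proof.* For the upper bound, store the keys of the bottom-$k$ sketches and apply Lemma 2.2 with $\kappa=2\kappa^*$ and $\varepsilon=1/2$. The resulting family cannot meet both YES and NO.

For the lower bound, let $u,v$ attain $\kappa^*$ and take $\kappa=\kappa^*$. The answers on $R_{u,u}$ and $R_{u,v}$ must be at total variation distance at least $1/3$. By Theorem 2.3, this distance is at most $2C(s^*/\kappa^*)^{1/4}$. ■

## 3 A DENSIFICATION SCHEME FOR STREAMS

In this section we prove Theorem 2.3. We show that the algorithm does not notice small edits to the head (Lemma 3.2) or moderate changes in overlap (Lemma 3.5). We then construct the streams. They do not depend on the algorithm, so by averaging it suffices to treat one automaton.

We call the elements of $U$ *tokens* before they are relabelled. A *layout* consists of *blocks* $B_1,\dots,B_p\subseteq U$ and a set of *tail pairs*. Its random stream is generated as follows.

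**Algorithm 1** Stream of a layout

1. Draw a uniform permutation $X$ of $U$.
2. For $j=1,\dots,p$, write two rounds. Independently for each $x\in B_j$, put $(X(x),j)$ in a uniformly chosen round, and also in the other round with probability $1/2$. Write each round in sorted order.
3. Write $(X(x),i)$ for all tail pairs $(x,i)$, in sorted order.

Step 2 produces the head and Step 3 the tail. Each pair occurs at most three times.

### 3.1 EDITING THE HEAD

The first lemma is the information argument of [Bar-Yossef et al., 2004] for set disjointness.

**Lemma 3.1.** *Fix $j$ and a distribution for the starting state. For $L\subseteq U$, let $Q_L$ be the law of the state after the two rounds of block $j$ with label set $L$. Then $\sum_{y\in L}H^2(Q_L,Q_{L\setminus\{y\}})\le Cs$.*

*Proof.* Let $D_y$ be the round chosen for $y$, and let $E_y$ indicate that $y$ is also in the other round. Let $\Pi$ be the pair of states after the two rounds. The $E_y$ are independent given $D$, so the mutual informations satisfy $\sum_y\mathrm I(\Pi;E_y\mid D)\le2s$.

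Fix $y$ and condition on all $D_{y'}$ with $y'\ne y$. Let $\Pi_{ab}$ be the law of $\Pi$ when the presence of $y$ in the two rounds is forced to be $(a,b)\in\{0,1\}^2$. Put $H_1=H(\Pi_{11},\Pi_{10})$ and $H_2=H(\Pi_{11},\Pi_{01})$. By (F1), $\sum_y\mathrm E[H_1^2+H_2^2]\le8s$.

Under the conditioning, the contents of the two rounds are independent. Hence $\Pi_{ab}(\omega_1,\omega_2)$ has the form $f_a(\omega_1)g_b(\omega_1,\omega_2)$. It follows that $\Pi_{11}\Pi_{00}=\Pi_{10}\Pi_{01}$ pointwise, and so $H(\Pi_{11},\Pi_{00})=H(\Pi_{10},\Pi_{01})\le H_1+H_2$. Each of $\Pi_{11},\Pi_{10},\Pi_{01}$ is therefore within $2(H_1+H_2)$ of $\Pi_{00}$. Convexity of $H^2$ completes the proof. ■

Lemma 3.1 concerns an average entry. We need a bound for prescribed entries, whose tokens may be unusual in the other blocks. For block sequences $\mathcal B,\mathcal B'$, let $\mathrm{dist}_j(\mathcal B,\mathcal B')^2$ be the expectation over $X$ of the squared Hellinger distance between the laws of the state after $j$ blocks, both conditioned on $X$. This is a distance between vectors in a Hilbert space.

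**Lemma 3.2.** *Let $b_1\ge\dots\ge b_p>0$, and suppose $|B_i|=|B_i'|\ge b_i$ for all $i$. Then*
$$\mathrm{dist}_j(\mathcal B,\mathcal B')\le C\sum_{i\le j}\sqrt{s\,|B_i\setminus B_i'|/b_i}.$$

*Proof.* We use induction on $j$, starting from $j=0$. Changing the first $j-1$ blocks costs at most $\mathrm{dist}_{j-1}$, so it remains to change block $j$. Write $\Delta(F,F')$ for $\mathrm{dist}_j$ between $(B_1,\dots,B_{j-1},F)$ and $(B_1,\dots,B_{j-1},F')$.

Let $\pi$ be a permutation that moves at most $2r$ tokens. Applying $\pi$ to all blocks of both sequences preserves their distance, because $X\circ\pi$ is uniform. Restoring the first $j-1$ blocks and using the induction hypothesis gives
$$\Delta(F,F')\le\Delta(\pi F,\pi F')+C\sqrt{sr/b_j}. \tag{1}$$

Let $|F|=|B_j|$. By Lemma 3.1, some $y\in F$ has $\Delta(F,F\setminus\{y\})\le C\sqrt{s/b_j}$. Applying (1) to the transposition of $x$ and $y$ extends this bound to every $x\in F$. By the triangle inequality, replacing one token of $F$ by another costs at most $C\sqrt{s/b_j}$.

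Now let $r=|B_j\setminus B_j'|$ and match $B_j\setminus B'_j$ with $B_j'\setminus B_j$. For $\xi\in\{0,1\}^r$, let $\pi_\xi$ swap the matched pairs selected by $\xi$, and put $F_\xi=\pi_\xi B_j$. Then $F_{\bar\xi}=\pi_\xi B_j'$. By (F2), some $\xi$ has $\Delta(F_\xi,F_{\bar\xi})\le C\sqrt{sr/b_j}$. Applying (1) to $\pi_\xi$ gives the same bound, with a larger constant, for $\Delta(B_j,B_j')$. ■

### 3.2 MOVING KEYS BETWEEN TYPES

Let $\tau,\tau'$ be types, possibly empty, with the same intersection $\sigma$ with $[j+1,p]$. Put $\alpha=\tau\cap[1,j]$ and $\alpha'=\tau'\cap[1,j]$. A *gadget of level $j$* for $(\tau,\tau')$ has $w$ triples of tokens, each triple indexed by $\mathbb Z_3$. A triple has a head position $x$ and a tail position $y$:

- In the head, token $x$ joins the blocks indexed by $\alpha$, and token $x+1$ joins those indexed by $\alpha'$.
- In the tail, token $y$ is paired with the indices in $\alpha$, token $y-1$ with those in $\alpha'$, and all three tokens with those in $\sigma$.

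If $y=x$, the triple has one token of type $\tau$ and two of type $\tau'$. If $y=x-1$, it has two of type $\tau$ and one of type $\tau'$. At *setting $t$*, all head positions are $0$, the first $t$ tail positions are $-1$, and the others are $0$. Raising $t$ by one turns a token of type $\tau'$ into a token of type $\tau$.

For functions on $\mathbb Z_3$, let $(Sg)(y)=g(y+1)$. For complex $\rho$, let $T_\rho=(1-\rho)\,\mathrm{Id}+\rho S$. The next lemma is a three-point analogue of the complex two-point inequalities of [Weissler, 1979]. Its square root is what makes our final bound linear.

**Lemma 3.3.** *There is an absolute constant $c_0>0$ such that, if $0<\gamma\le1$, $\mathrm{Re}\,\rho\in[1/4,3/4]$ and $|\mathrm{Im}\,\rho|\le c_0\sqrt\gamma$, then $T_\rho^{\otimes w}$ is a contraction on complex $L_{1+\gamma}(\mathbb Z_3^w)$.*

*Proof.* Applying one coordinate at a time reduces the claim to $w=1$. Put $q=1+\gamma$ and $\theta=4\,\mathrm{Im}\,\rho$. The operator $T_\rho$ is the average of the contraction $T_{2\mathrm{Re}\rho-1/2}$ and the map
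$$g\mapsto g_++\mathrm i\theta g_-,\qquad g_\pm=(Sg\pm g)/2 .$$
It suffices to show that this map is a contraction. Fix a small absolute constant $c_1$ and let $g\neq0$. There are two cases.

*Case 1: $\|g-\mathrm Eg\|_\infty\le c_1|\mathrm Eg|$.* Scale so that $g=1+f$ with $\mathrm Ef=0$. For small real $a,b$, uniformly in $\gamma$,
$$|1+a+\mathrm ib|^q=(1+a)^q\Big(1+\frac{b^2}{(1+a)^2}\Big)^{q/2}=1+qa+\frac q2(\gamma a^2+b^2)\big(1+O(|a|+|b|)\big).$$
Thus $\|1+f\|_q^q=1+\frac q2N(f)^2(1+O(c_1))$, where $N(f)^2=\mathrm E[\gamma(\mathrm{Re}f)^2+(\mathrm{Im}f)^2]$. Note that $\sqrt\gamma\|f\|_2\le N(f)\le\|f\|_2$.

The image of $g$ is $1+f'$, where $f'=-S^2f/2+\mathrm i\theta(Sf-f)/2$ has mean zero and supremum norm $O(c_1)$. For $c_0\le 1/16$,
$$N(f')\le N(f)/2+|\theta|\,\|f\|_2\le\tfrac34N(f).$$
This proves the claim when $c_1$ is small enough.

*Case 2: otherwise.* All $L_q$ norms on three points are uniformly equivalent, so $\|g_-\|_q\ge c_2\|g\|_q$ for an absolute constant $c_2$. By (F3), $\|g_+\|_q\le(1-\gamma c_2^2/2)\|g\|_q$. Also
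$$\|g_++2\mathrm i\theta g_-\|_q=\tfrac12\|(1-2\mathrm i\theta)g+(1+2\mathrm i\theta)Sg\|_q\le(1+2\theta^2)\|g\|_q .$$
Averaging the two bounds proves the claim when $c_0\le c_2/8$. ■

A profile prescribes exact counts, so we must pass from independent bits to bits with a nearly fixed sum. For an integer $t$, let $z\in\{0,1\}^w$ have independent coordinates of mean $t/w$, and define
$$(W_tg)(y)=\mathrm E\big[g(y+z)\ \big|\ |z|\in\{t-1,t,t+1\}\big].$$

**Lemma 3.4.** *Let $t,t'\in[w/3,2w/3]$ be integers and $\theta=|t-t'|/w+w^{-1/2}$. If $g\ge0$ has mean one, then*
$$\|W_tg-W_{t'}g\|_1\le C\theta\sqrt{1+\mathrm E\,g\ln g}.$$

*Proof.* We first prove the bound $C\theta\sqrt L$ for complex $g$ with $\|g\|_1\le1$ and $\|g\|_\infty\le e^L$, where $L\ge1$. We may assume that $L/w$ is below a small constant, since the left side is at most $2$.

Let $F(\rho)=T_\rho^{\otimes w}g$. We have $\|g\|_{1+\gamma}\le e^{\gamma L}$. Lemma 3.3 with $\gamma=(\mathrm{Im}\,\rho/c_0)^2$ therefore gives $\|F(\rho)\|_1\le e^{CL(\mathrm{Im}\rho)^2}$ for $\mathrm{Re}\,\rho\in[1/4,3/4]$ and $|\mathrm{Im}\,\rho|\le c_0$. Cauchy's estimate on discs of radius $c/\sqrt L$ gives
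$$\|F'(\rho)\|_1\le C\sqrt L\,e^{CL(\mathrm{Im}\rho)^2} \tag{2}$$
in a fixed complex neighborhood of $[1/3,2/3]$. In particular, $\|F(t/w)-F(t'/w)\|_1\le C\sqrt L\,|t-t'|/w$. It remains to compare $W_tg$ with $F(\rho_0)$, where $\rho_0=t/w$; the same argument applies to $t'$.

Put $\zeta(\phi)=1-\rho_0+\rho_0e^{\mathrm i\phi}$, so that $|\zeta(\phi)|\le e^{-c\phi^2}$ on $[-\pi,\pi]$. Let
$$G_g(\phi)=\mathrm E\big[e^{\mathrm i\phi|z|}g(\cdot+z)\big]=\big((1-\rho_0)\mathrm{Id}+\rho_0e^{\mathrm i\phi}S\big)^{\otimes w}g .$$
The event defining $W_t$ has probability $P\ge c/\sqrt w$. By Fourier inversion,
$$P\cdot\big(W_tg-F(\rho_0)\big)=\frac1{2\pi}\int_{-\pi}^{\pi}(1+2\cos\phi)\,e^{-\mathrm it\phi}\big(G_g(\phi)-\zeta(\phi)^wF(\rho_0)\big)\,d\phi .$$
Take short arcs of equal constant length around $0$ and $\pm2\pi/3$.

- On the arc around $0$, we have $G_g(\phi)=\zeta^wF(\rho_0e^{\mathrm i\phi}/\zeta)$, and the argument of $F$ is $\rho_0+O(|\phi|)$. By (2), the integrand has norm at most $C\sqrt L\,|\phi|e^{-cw\phi^2}$. This contributes $C\sqrt L/w$. We also have $\|G_g(\phi)\|_1\le e^{-cw\phi^2}$ here.
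- Let $\chi(y)=e^{\pm(2\pi\mathrm i/3)\sum_ly_l}$. Then $G_g(\phi\pm2\pi/3)=\bar\chi\,G_{\chi g}(\phi)$, and $\chi g$ satisfies the same hypotheses as $g$. Since $1+2\cos\phi$ vanishes at $\pm2\pi/3$, the term $G_g$ contributes at most $C\int|\phi|e^{-cw\phi^2}d\phi\le C/w$ on these two arcs.
- Outside the three arcs, the one-coordinate operator is normal, with eigenvalues $\zeta(\phi)$ and $\zeta(\phi\pm2\pi/3)$. Hence $\|G_g(\phi)\|_1\le e^{-cw}\|g\|_2\le e^{L/2-cw}$.

Finally, $\zeta^wF(\rho_0)$ has norm at most $e^{-cw}$ outside the first arc. Dividing by $P$ gives $\|W_tg-F(\rho_0)\|_1\le C\sqrt{L/w}$, as required.

For a general density $g$, let $g_0=g\,\mathbb 1(g\le e)$ and $g_l=g\,\mathbb 1(2^{l-1}<\ln g\le2^l)$ for $l\ge1$. Put $\mu_l=\max\{\|g_l\|_1,e^{-2^l}\}$. The bound just proved applies to $g_l/\mu_l$ with $L=2^{l+1}$. The lemma follows because
$$\sum_l\mu_l2^{(l+1)/2}\le C+C\,\mathrm E\big[g\sqrt{\max(\ln g,0)}\big]\le C\sqrt{1+\mathrm E\,g\ln g}.\qquad■$$

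**Lemma 3.5.** *Consider a layout with $|B_i|\ge b_i$, where $b_1\ge\dots\ge b_p>0$. Suppose it contains a gadget of level $j$ with $w\ge2$ triples. Changing the setting from $t$ to $t'$, both in $[w/3,2w/3]$, changes the law of the answer by at most $C\beta^{1/4}$ in total variation, where*
$$\beta=\frac s{b_j}\Big(1+\frac{(t-t')^2}w\Big).$$

*Proof.* Assume $\beta\le1$. The law of $X$ is invariant under rotating the triples and permuting them. So we may generate the stream at setting $t$ with uniform tail positions $y\in\mathbb Z_3^w$ and head positions $x=y+z$. Here $z\in\{0,1\}^w$ is uniform of weight $t$, and $X,y,z$ are independent. The tail is a function of $(X,y)$. It therefore suffices to compare the joint laws of $X$, $y$ and the state $\omega$ after the head.

Let $P_X(\omega\mid x)$ be the law of that state, and let $P_X(\omega)$ be its average over $x$. Put $g_{X,\omega}(x)=P_X(\omega\mid x)/P_X(\omega)$. Given $(X,\omega)$, the density of $y$ is $\mathrm E_z\,g_{X,\omega}(y+z)$.

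Changing one head position preserves all block sizes. It alters only blocks $1,\dots,j$, each in at most three tokens. By Lemma 3.2, if $x$ and $x'$ differ in one coordinate, then
$$\mathrm E_XH^2\big(P_X(\cdot\mid x),P_X(\cdot\mid x')\big)\le\eta:=Cs/b_j. \tag{3}$$
By (F4), the entropy $\mathrm E\,g_{X,\omega}\ln g_{X,\omega}$ has average at most $C\eta w$ over $(X,\omega)$.

This gives two bounds on the total variation distance. The first is $C\sqrt{\eta w}$, obtained by comparing each $g_{X,\omega}$ with the constant $1$. For the second, couple vectors $z$ of consecutive weights so that they differ in one coordinate. By (3), replacing the exact weight $t$ by the mixture defining $W_t$ costs at most $\sqrt\eta$. Lemma 3.4 and Jensen's inequality then give the bound $2\sqrt\eta+C\theta\sqrt{1+\eta w}$.

We have $\eta\le C\beta$ and $\theta\sqrt{\eta w}\le C\sqrt\beta$. If $\eta w\ge1$, the second bound is at most $C\sqrt\beta$. Otherwise the smaller of the two bounds is at most $2\sqrt\eta+C\min\{\theta,\sqrt{\eta w}\}\le C\beta^{1/4}$. ■

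### 3.3 THE SYNTHETIC STREAM

We now prove Theorem 2.3. We may assume that $\kappa$ exceeds any given constant, since otherwise the bound is trivial.

Let $d(u,v)\le1/\kappa$. The Euclidean norm of $(\sqrt{v^I_\sigma})_\sigma$ is $\sqrt{m_I(v)}$, so $m_I(u)$ and $m_I(v)$ are within a factor of two. In particular, the same sets are empty in $u$ and $v$, and we discard them. Order the remaining sets so that their sizes in $u$ satisfy $n_1\ge\dots\ge n_p$. Put $\ell_j=2m_{[j,p]}(u)/\kappa$ if this is at least $1$, and $\ell_j=0$ otherwise. Then $\ell_1\ge\dots\ge\ell_p$ and $\ell_j\le Cn_j/\kappa$.

**Rounding the types.** Form a binary tree whose nodes at level $j$ are the pairs $(j,\sigma)$ with $\sigma\subseteq[j,p]$. The root is $(p+1,\emptyset)$, and the children of $(j+1,\sigma)$ are $(j,\sigma)$ and $(j,\sigma\cup\{j\})$. We call $\sigma$ the type of the node, and call the node *empty* if $\sigma=\emptyset$. A key of type $\tau$ passes through the nodes $(j,\tau\cap[j,p])$.

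For a non-empty node $\nu$ of level $j$, let $u(\nu)$ and $v(\nu)$ count the keys that pass through it. Definition 2.1 gives
$$\big(\sqrt{u(\nu)}-\sqrt{v(\nu)}\big)^2\le\ell_j. \tag{4}$$
For empty nodes put $u(\nu)=\infty$.

Fix a sufficiently large constant $\Gamma=\Gamma(p)$. There are fewer than $2^{p+1}$ nodes. By pigeonhole, there is $K\in\{1,\Gamma,\dots,\Gamma^{2^{p+1}}\}$ such that each node of level $j\le p$ is either *small*, with $u(\nu)\le K\ell_j$, or *large*, with $u(\nu)>\Gamma K\ell_j$. The root counts as large.

The parent of a large node is large, so the large nodes form a tree. From now on, *leaf* means a leaf of this tree. Exactly one leaf is empty. Let $\mathrm{top}(\nu)$ be the leaf below $\nu$ with the largest $u$-value, breaking ties by a fixed order. If a node has a large child, then its child with the larger $u$-value is large. Hence $u(\mathrm{top}(\nu))\ge2^{-p}u(\nu)$.

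Assign each key to $\mathrm{top}(\nu)$, where $\nu$ is the last large node on its path. Call the key *genuine* if $\nu$ is itself a leaf. The type of a genuine key contains the type of its leaf.

By (4), a small node of level $j$ has $v(\nu)\le4K\ell_j$. In either profile, therefore, at most
$$r_j=\lfloor2^{p+3}K\ell_j\rfloor\le Cn_j/\kappa$$
keys pass through a small node of level at least $j$. Only these keys can disagree with their leaf about membership in $A_j$. Likewise, only these keys can be assigned below a large node of level $j$ without passing through it.

For a non-empty large node $\nu$ of level $j$, let $\bar u(\nu)$ and $\bar v(\nu)$ count the keys assigned to leaves below it. Put $e(\nu)=\bar v(\nu)-\bar u(\nu)$. Then $u(\nu)\le\bar u(\nu)\le2u(\nu)$, and
$$|e(\nu)|\le2\sqrt{\ell_ju(\nu)}+\ell_j+r_j\le2^{p+4}\sqrt{K\ell_j\,u(\nu)}\le2^{p+4}u(\nu)/\sqrt\Gamma. \tag{5}$$

**The layout of $R_u$.** It uses four disjoint kinds of tokens.

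1. *Gadgets.* Consider each node with two large children, at level $j$ say. Let $\lambda'$ be its top leaf, and call the child not above $\lambda'$ its *light child* $\nu$. Let $\lambda=\mathrm{top}(\nu)$, so that $\nu$ is non-empty and $u(\lambda)\le u(\lambda')$. Add a gadget of level $j$ for the types of $(\lambda,\lambda')$, with $w=2\lfloor u(\lambda)/(24p)\rfloor$ triples, at setting $w/2$.
2. *Spares.* For each non-empty leaf $\lambda$, add $\lfloor u(\lambda)/4\rfloor$ tokens of its type that occur only in the tail.
3. *Head tokens.* For each non-empty leaf $\lambda$, add tokens of its type that occur only in the head, until the total for $\lambda$ is $\bar u(\lambda)$.
4. *Placeholders.* Add $r_i$ further tokens to block $i$, for each $i$.

A non-empty leaf $\lambda$ is involved in at most $p$ gadgets, which together have at most $u(\lambda)/4$ tokens. So it has at least $\bar u(\lambda)/2$ head tokens, and
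$$|B_i|\ge(n_i-r_i)/2\ge b_i:=n_i/4.$$
There are at most $n/4$ gadget tokens and at most $n/2$ placeholders, so the layout fits in $U$. Let $R_u$ be its stream. It does not depend on $v$.

**Adjusting the large regions.** One gadget at a time, change the setting from $w/2$ to $w/2+e(\nu)$, where $\nu$ is the gadget's light child.

Suppose $e(\nu)\ne0$. Then (5) forces $\ell_j\ge1$ and $u(\nu)\ge2^{-p-4}\sqrt\Gamma$. For large $\Gamma$, this gives $w\ge2^{-p}u(\nu)/(24p)$. Using (5) again, we get $|e(\nu)|\le w/6$ and $e(\nu)^2\le C\ell_jw$. Thus Lemma 3.5 applies with $\beta\le Cs\ell_j/n_j\le Cs/\kappa$. All these changes together cost $C(s/\kappa)^{1/4}$.

Each non-empty leaf $\lambda$ is the top of exactly one light child $\nu$. It gains $e(\nu)$ tokens from that gadget. It loses $e(\nu')$ tokens for each light child $\nu'$ that hangs off the path from $\nu$ to $\lambda$. Since $e$ is additive over leaves, the net gain is $e(\lambda)$. So $\lambda$ now has exactly $\bar v(\lambda)$ tokens.

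**Repairing the small regions.** Identify the tokens of each non-empty leaf $\lambda$ with the keys of $v$ assigned to it. By (4), there are $v(\lambda)\ge u(\lambda)/2$ genuine keys. We can therefore arrange that all its spares and gadget tokens are genuine. Identify the keys assigned to the empty leaf with unused tokens; there are enough because $|U|\ge2n$. Every tail pair is now a true insertion for the input $v$.

Edit each block $i$ in three steps:

- Remove its $r_i$ placeholders, and the at most $r_i$ keys in it that are not in $A_i$.
- Add the at most $r_i$ keys of $A_i$ whose leaf type omits $i$.
- Restore the size of the block by adding at most $2r_i$ spares whose leaf type contains $i$.

There are at least $(n_i-r_i)/8-2^p$ such spares. This is enough whenever $r_i\ge1$, because then $n_i\ge\kappa/(2p)$ while $r_i\le Cn_i/\kappa$.

The resulting layout contains exactly the insertions of an input with profile $v$. Let $R_{u,v}$ be its stream. The edits leave the tail unchanged. By Lemma 3.2, they change the law of the answer by at most $C\sum_i\sqrt{sr_i/b_i}\le C\sqrt{s/\kappa}$. We may assume $s\le\kappa$, so adding the two costs proves Theorem 2.3. ■

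## 4 TIGHTNESS

**Proposition 4.1.** *For every $s$, some symmetric problem on two sets has an $O(s)$-bit algorithm with error at most $1/10$ under arbitrary repetitions, but cannot be solved with error $1/3$ from bottom-$k$ or OPH sketches unless $k\ge s/6$.*

*Proof.* Let $|A|=|B|=m$, where $m$ is a large multiple of $s$. The problem is to distinguish $A=B$ from $|B\setminus A|=m/s$.

Hash the keys into $m$ cells. For each set, keep the occupancy bits of the first $Ls$ cells, where $L$ is a large constant. By Chebyshev's inequality, at least $Ls/8$ of these cells contain no key of $A$, except with probability $O(1/L)$. In the second case, $B\setminus A$ then misses all such cells with probability at most $e^{-L/8}$. So comparing the two bitmaps solves the problem.

The sketches of $A$ and $B$ coincide unless the sketch of $A\cup B$ contains a key outside $A\cap B$. This has probability at most $2k/s$, which must be at least $1/3$. ■

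Some tolerance of repetitions is necessary in Theorem 1.1. If every pair arrives exactly once, a constant-size XOR fingerprint tests $A=B$. The last argument of the proof shows that the sketches need $k=\Omega(m)$ for this task.

As an example of Theorem 2.4, take two sets of size $m$ whose intersection has size $t$ or $t+g$. Then
$$\kappa^*=\Theta\big(\min\{m,\ m\min(t+g,\,m-t)/g^2\}\big).$$
The second term is the familiar $J(1-J)/\epsilon^2$ for a small gap $\epsilon$ around Jaccard similarity $J$, in line with [Pagh et al., 2014].

## 5 DISCUSSION

For a fixed number of sets, one stored sketch serves every symmetric task that a one-pass, repetition-tolerant algorithm with proportionally many bits could serve. This covers schemes that compute an $s$-bit signature of each set in one pass and later compare $p$ signatures, since together they form an algorithm with $ps$ bits.

The result has limitations. The constant $C_p$ produced by the proof is doubly exponential in $p$, and we have not optimized the power of $\varepsilon$. The size $k$ counts sketch entries, which accounts for the factor $\log|U|$ in Theorem 2.4. The decoder searches over profiles and generates a stream as long as the input, so the theorem concerns what the sketches contain and not how quickly they can be queried. We do not know whether $k$ can be linear in $s$ and polynomial in $p$ at the same time.

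## References

[Ball et al., 1994] Ball, K., Carlen, E. A., and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.

[Bar-Yossef et al., 2004] Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

[Broder, 1997] Broder, A. Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*.

[Cohen et al., 2026] Cohen, E., Nelson, J., Sarlós, T., Singhal, M., and Stemmer, U. (2026). One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. In *SODA*. Revised version, arXiv:2411.06370.

[Diaconis and Saloff-Coste, 1996] Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6(3).

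[Enflo, 1969] Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8.

[Feldman et al., 2010] Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010). On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4).

[Ghazi et al., 2016] Ghazi, B., Kamath, P., and Sudan, M. (2016). Communication complexity of permutation-invariant functions. In *SODA*.

[Guan et al., 2024] Guan, Z., Huang, Y., Yao, P., and Ye, Z. (2024). Quantum and classical communication complexity of permutation-invariant functions. arXiv:2401.00454.

[Indyk and Woodruff, 2003] Indyk, P. and Woodruff, D. (2003). Tight lower bounds for the distinct elements problem. In *FOCS*.

[Li et al., 2012] Li, P., Owen, A., and Zhang, C.-H. (2012). One permutation hashing. In *Advances in Neural Information Processing Systems*.

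[Li et al., 2014] Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. In *STOC*.

[Mai et al., 2019] Mai, T., Rao, A., Kapilevich, M., Rossi, R., Abbasi-Yadkori, Y., and Sinha, R. (2019). On densification for minwise hashing. In *UAI*.

[Pagh et al., 2014] Pagh, R., Stöckel, M., and Woodruff, D. P. (2014). Is min-wise hashing optimal for summarizing set intersection? In *PODS*.

[Shrivastava, 2017] Shrivastava, A. (2017). Optimal densification for fast and accurate minwise hashing. In *ICML*.

[Shrivastava and Li, 2014] Shrivastava, A. and Li, P. (2014). Densifying one permutation hashing via rotation for fast near neighbor search. In *ICML*.

[Weissler, 1979] Weissler, F. B. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *Journal of Functional Analysis*, 32(1).
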